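# The Duality of Calibration and Regret Can Be Arbitrarily Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts are commonly judged by their calibration or by their regret. Derr and Williamson showed that the two have equal power once regret gambles may be scaled without limit. How much scaling does this take? Does a well-chosen loss keep it small? In this work, we show that the answer depends on the dimension of the forecasted property. For real-valued properties on $d$ outcomes with a continuous identification function, scale $O(d/\epsilon)$ gives accuracy $\epsilon$, and this is optimal. In dimension two there is no general bound. We construct an elicitable perturbation of the mean, defined by quartic equations, whose best loss requires scale $\exp(\Theta(1/\epsilon^2))$. A smooth perturbation on four outcomes exceeds any prescribed rate. Finally, we show that regret is the only score of a bounded, fair and rational gambler who is never hurt by knowledge. The lower bounds therefore apply to all such gamblers.

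**Keywords:** Calibration, Regret, Property Elicitation, Fair Gambles, Lower Bounds

## 1 Introduction

A forecaster can be criticized in two ways. Its forecasts may be biased, which is a failure of *calibration*. Or other forecasts may have incurred less loss, in which case it has *regret*. For probability forecasts these complaints go together (DeGroot and Fienberg, 1983; Kleinberg et al., 2023; Foster and Hart, 2026).

Derr and Williamson (2024) extend this relationship to general properties of distributions. They view a score as the capital of a gambler who only plays *available* gambles, i.e., gambles which the forecaster does not expect to pay. They prove that every available gamble is, up to an arbitrarily small error, dominated by a scaled regret gamble. In particular, scaled regret can imitate calibration. They also show that the error cannot be omitted.

Their argument takes a closure and does not bound the scale. Yet the scale is exactly the factor by which a regret guarantee turns into a calibration guarantee. **How large must the scale be for a given error?** A poor loss can make it large, even for the mean. **Does every elicitable and identifiable property have a good loss?**

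We show that regular real-valued properties always have one, whereas **for a smooth two-dimensional property, all consistent losses can be arbitrarily bad at once**.

**Warm-Up.** Let $y\in\{0,1\}$ and let $\gamma\le 1-2\epsilon$ be a forecasted probability. With $c=\gamma+2\epsilon$,
$$y-\gamma=\epsilon+\frac1{4\epsilon}\Big((y-\gamma)^2-(y-c)^2\Big).$$
Hence, a regret gamble of the Brier score with scale $1/(4\epsilon)$ imitates the calibration gamble $y-\gamma$ up to $\epsilon$. This is essentially the example given by Derr and Williamson, and the same identity holds for the mean of a vector.

Now add a small polynomial term to the equation which defines a mean in the plane. The calibration gambles barely move. The consistent losses, however, have to solve differential equations determined by the new term. We choose the term so that every solution is infinitely flat at a point in some direction, while one solution remains strictly consistent.

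### 1.1 Paper Outline

After the formal setup (Section 2), we define the required scale and translate it into an inequality between scores (Section 3). Sections 4 to 6 contain the results, and Section 7 compares them with the literature. Table 1 summarizes the rates.

**Contributions – Section 4.** We construct two planar properties. Both are identifiable, have a smooth strictly consistent loss, and can be taken arbitrarily close to a mean.

1. The first has a polynomial identification function and requires scale $\exp(\Theta(1/\epsilon^2))$ (Theorem 5). Over $n$ instances, a forecaster can have total swap regret at most $1$ under every consistent $[0,1]$-valued loss, and total calibration error of order $n/\sqrt{\ln n}$ (Corollary 6).
2. The second requires a scale above any prescribed function of $\epsilon$, at all forecasts outside a set of arbitrarily small area (Theorem 7). Its dimension and its number of outcomes are minimal.

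**Contributions – Section 5.** We determine the worst-case scale for real-valued properties up to an absolute constant, without a Lipschitz assumption (Theorem 10). Here, total swap regret at most $1$ under a suitable loss implies total calibration error $O(\sqrt{dn})$.

**Contributions – Section 6.** Derr and Williamson prove that finer knowledge increases a gambler's capital, under a side condition on the forecasts. We show that this condition can be dropped exactly when the capital is a regret (Theorem 12).

| Property | Outcomes | Scale required by the best loss | Reference |
|---|---|---|---|
| Probability of an event | $2$ | $O(1/\epsilon)$ | known |
| Real-valued, worst case | $d$ | $\Theta(d/\epsilon)$ | Theorem 10 |
| Planar, polynomial example | $5$ | $\exp(\Theta(1/\epsilon^2))$ | Theorem 5 |
| Planar, smooth examples | $4$ | finite, but above any prescribed function | Theorem 7 |

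*Table 1: The scale at which regret gambles imitate calibration gambles up to error $\epsilon$.*

### 1.2 Clarification of Terms and Scope

**Normalization.** A scale only has meaning once units are fixed. Our losses take values in $[0,1]$, and the calibration gambles to be imitated take values in $[-1,1]$. The lower bounds assume nothing else about a consistent loss, not even measurability.

**Vector-Valued Identification.** Derr and Williamson use real-valued identification functions. As usual for vector-valued properties, we allow one component per dimension. The resulting calibration gambles are available, so their theorem on elicitable properties covers our examples. We limit how that theorem can be strengthened and do not contradict it.

**Scores and Tests.** Our results concern the conversion of scores. They do not bound the power of a sequential test which may rescale loss differences freely (cf. Casgrain et al., 2022).

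## 2 Formal Setup

Let $\mathcal Y=\{1,\dots,d\}$, let $\Delta(\mathcal Y)$ be the set of distributions on $\mathcal Y$, and let $\delta(y)$ be the point mass at $y$. A *gamble* is a function $g\colon\mathcal Y\to\mathbb R$. Gambles are ordered pointwise. We write $|\cdot|$ for the Euclidean norm.

**Definition 1 (Regular Property).** Let $\mathcal V\subseteq\mathbb R^k$ be compact. A surjective map $\Gamma\colon\Delta(\mathcal Y)\to\mathcal V$ is a *regular property of dimension $k$* if there is a continuous $\nu\colon\mathcal Y\times\mathcal V\to\mathbb R^k$ such that, for every $\gamma\in\mathcal V$, the $k$ components of $\nu_\gamma:=\nu(\cdot,\gamma)$ are linearly independent and
$$\mathbb E_\phi[\nu_\gamma]=0\iff\Gamma(\phi)=\gamma .$$

A regular property has a closed graph, hence is continuous. A gamble $g$ is *available* at $\gamma$ if $\mathbb E_\phi[g]\le0$ for all $\phi\in\Gamma^{-1}(\gamma)$. The *calibration gambles* $\langle\alpha,\nu_\gamma\rangle$, $\alpha\in\mathbb R^k$, are available. We denote by $V^1_\gamma$ the set of those with $\|g\|_\infty\le1$.

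A *loss* is a function $\ell\colon\mathcal Y\times\mathcal V\to[0,1]$, and $\ell_c:=\ell(\cdot,c)$. It is *consistent* if $\Gamma(\phi)$ minimizes $c\mapsto\mathbb E_\phi[\ell_c]$ for every $\phi$. It is *strictly consistent* if this minimizer is always unique. For a consistent loss, put
$$\operatorname{cal}(\phi,\gamma):=\max_{g\in V^1_\gamma}\mathbb E_\phi[g],\qquad \operatorname{reg}_\ell(\phi,\gamma):=\max_{c\in\mathcal V}\mathbb E_\phi[\ell_\gamma-\ell_c].$$

Consider forecasts $v_t\in\mathcal V$ and outcomes $y_t\in\mathcal Y$ for $t\in T=\{1,\dots,n\}$. Let $\hat D_\gamma$ be the empirical distribution of the outcomes on the prediction-group $T_\gamma=\{t\colon v_t=\gamma\}$. The *calibration score* and the *swap regret* are
$$\operatorname{Cal}:=\sum_\gamma\frac{|T_\gamma|}{n}\operatorname{cal}(\hat D_\gamma,\gamma),\qquad \operatorname{Swap}_\ell:=\sum_\gamma\frac{|T_\gamma|}{n}\operatorname{reg}_\ell(\hat D_\gamma,\gamma).$$
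For binary probabilities, $\operatorname{Cal}$ is within a factor $2$ of the expected calibration error.

## 3 The Required Scale

We measure the price of replacing a calibration gamble by a scaled regret gamble $\beta(\ell_\gamma-\ell_c)$.

**Definition 2 (Required Scale).** For a consistent loss $\ell$, a forecast $\gamma$ and $\epsilon>0$, let
$$\beta_\ell(\gamma,\epsilon):=\sup_{g\in V_\gamma^1}\ \inf\{\beta\ge0\colon g\le\epsilon+\beta(\ell_\gamma-\ell_c)\text{ for some }c\in\mathcal V\}.$$
The *required scale* of $\Gamma$ is $\beta^*(\epsilon):=\inf_\ell\sup_\gamma\beta_\ell(\gamma,\epsilon)$, where $\ell$ ranges over all consistent losses.

**Proposition 3 (The Scale is an Exchange Rate).** *Let $\Gamma$ be regular, $\ell$ consistent and $\beta,\epsilon>0$. If $\beta_\ell(\gamma,\epsilon)\le\beta$, then*
$$\operatorname{cal}(\phi,\gamma)\le\epsilon+\beta\operatorname{reg}_\ell(\phi,\gamma)\quad\text{for all }\phi\in\Delta(\mathcal Y).\tag{1}$$
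*If $\ell$ is continuous and strictly consistent, then the converse holds, and $\sup_\gamma\beta_\ell(\gamma,\epsilon)<\infty$.*

**Proof.** The first statement follows by taking expectations.

For the converse, let $g\in V_\gamma^1$ and $h:=\ell_\gamma-(g-\epsilon)/\beta$. By (1), $\mathbb E_\phi[h]\ge\min_c\mathbb E_\phi[\ell_c]$ for all $\phi$. The convex hull $L$ of $\{\ell_c\colon c\in\mathcal V\}$ is compact. Hence, the game $\max_\phi\min_{f\in L}\mathbb E_\phi[f-h]$ has a saddle point $(\phi^*,f^*)$. Its value is non-positive, so $f^*\le h$. As $f^*$ minimizes $\mathbb E_{\phi^*}$ over $L$, strict consistency gives $f^*=\ell_c$ for $c=\Gamma(\phi^*)$. Thus, $g\le\epsilon+\beta(\ell_\gamma-\ell_c)$.

Finally, linear independence and compactness give a constant $C$ with $\operatorname{cal}(\phi,\gamma)\le C|\mathbb E_\phi[\nu_\gamma]|$. On the compact set of pairs with $|\mathbb E_\phi[\nu_\gamma]|\ge\epsilon/C$, the regret is continuous and positive. So one finite $\beta$ satisfies (1) for all $\gamma$. ∎

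The saddle point argument also shows that continuous, strictly consistent losses have convex superprediction sets, as Derr and Williamson require.

By averaging over prediction-groups, (1) for all $\gamma$ implies
$$\operatorname{Cal}\le\epsilon+\beta\operatorname{Swap}_\ell$$
for all forecasts and outcomes. The converse follows by considering constant forecasters, since empirical distributions are dense.

## 4 The Required Scale of Planar Properties

We first describe a family of properties and state the two lower bounds. The proofs follow in Sections 4.4 to 4.6.

### 4.1 Perturbed Means are Regular

Let $\mathcal V$ be the triangle with vertices $x_1=(2,0)$, $x_2=(-1,\sqrt3)$ and $x_3=(-1,-\sqrt3)$. It contains the unit disc, lies in the disc of radius $2$, and has width at least $3$ in every direction. We write $\gamma=(s,u)$ and $e_1=(1,0)$. For $z\in\mathcal V$, let $p_z$ be the distribution on $\{1,2,3\}$ under which $x_y$ has mean $z$.

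**Definition 4 (Perturbed Mean).** Let $X_4,\dots,X_d\colon\mathbb R^2\to\mathbb R^2$ be smooth. Let $\eta>0$ satisfy $\eta|X_y|\le\frac12$ and $\eta\|DX_y\|\le\frac12$ on $\mathcal V$, where $DX_y$ is the Jacobian. The *perturbed mean* is the property identified by
$$\nu(y,\gamma)=\begin{cases}\gamma-x_y&\text{if }y\le3,\\ \gamma+\eta X_y(\gamma)&\text{if }y\ge4.\end{cases}$$

For $\eta=0$ this would be the mean of $x_y$, with $x_y:=0$ for $y\ge4$.

The map $\gamma\mapsto\gamma-\mathbb E_\phi[\nu_\gamma]$ sends $\mathcal V$ to $\mathcal V$ and is $\frac12$-Lipschitz. Its unique fixed point is $\Gamma(\phi)$, and
$$\tfrac12|\gamma-\Gamma(\phi)|\le|\mathbb E_\phi[\nu_\gamma]|\le\tfrac32|\gamma-\Gamma(\phi)|.\tag{2}$$
We have $\Gamma(p_z)=z$, so $\Gamma$ is surjective. The width and the diameter of the triangle give $\frac32|\alpha|\le\|\langle\alpha,\nu_\gamma\rangle\|_\infty\le4|\alpha|$. Hence, $\Gamma$ is regular and
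$$\tfrac18|\gamma-\Gamma(\phi)|\le\operatorname{cal}(\phi,\gamma)\le|\gamma-\Gamma(\phi)|.\tag{3}$$
Up to constants, calibration therefore measures the distance between the forecast and the truth, as it does for the mean.

### 4.2 A Polynomial Property Requires Exponential Scale

**Theorem 5 (Exponential Scale).** *Let $d=5$, $0<\eta\le1/150$ and*
$$X_4(\gamma)=|\gamma|^2\gamma,\qquad X_5(\gamma)=|\gamma|^2(e_1+2s\gamma).$$
*The perturbed mean has a smooth, strictly consistent loss. For an absolute constant $C$ and all $0<\epsilon\le\frac14$,*
$$\frac15\exp\Big(\frac1{32\epsilon^2}\Big)\le\beta^*(\epsilon)\le\frac C\epsilon\exp\Big(\frac{32}{\epsilon^2}\Big).$$

A single sequence of outcomes witnesses the lower bound for all losses.

**Corollary 6 (Bounded Regret with Almost Linear Miscalibration).** *Consider the property of Theorem 5, and let $n$ be divisible by $3$. There are outcomes on which the forecaster $v_t=0$ has*
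$$\operatorname{Cal}\ge\frac1{\sqrt{8\ln n}}-\frac3n\qquad\text{and}\qquad\operatorname{Swap}_\ell\le\frac1n\ \text{ for every consistent loss }\ell.$$

### 4.3 A Smooth Property Can Exceed Any Rate

Theorem 5 exploits one forecast. A smooth perturbation can affect nearly all of them.

**Theorem 7 (No Rate).** *Let $\Lambda\colon(0,\infty)\to[1,\infty)$ be non-increasing, $\xi>0$ and $0<\eta\le\frac14$. There is a perturbed mean on four outcomes with a smooth, strictly consistent loss, and a set $N\subseteq\mathcal V\setminus\{0\}$ of area at most $\xi$, such that every consistent loss satisfies*
$$\beta_\ell(\gamma,\epsilon)\ge\Lambda(\epsilon)\qquad\text{for all }\gamma\in\mathcal V\setminus N\text{ and }0<\epsilon\le\tfrac19\operatorname{dist}(\gamma,\partial\mathcal V).$$
*In particular, $\Lambda(\epsilon)\le\beta^*(\epsilon)<\infty$ for all $0<\epsilon\le\frac19$.*

Since the bound holds for each forecast separately, it does not help to choose the loss after seeing $\gamma$ and $\epsilon$.

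Four outcomes are necessary. On two outcomes there is no regular planar property. On three, each level set is a single distribution $\psi_\gamma$. Half the Brier score of $\psi_\gamma$ then has regret $\frac12|\phi-\psi_\gamma|^2\ge\operatorname{cal}(\phi,\gamma)^2/6$, so $\beta^*(\epsilon)\le3/(2\epsilon)$.

### 4.4 Consistent Losses Correspond to Convex Potentials

Both proofs use the integrability condition in Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). We need it in two directions. The first constructs a loss by correcting the representation of Savage (1971).

**Lemma 8 (From Potentials to Losses).** *Let $U\colon\mathbb R^2\to\mathbb R$ be smooth and strictly convex. Suppose that $D^2U\,X_y=\nabla h_y$ for a smooth $h_y$, for every $y\ge4$. Then the perturbed mean has a smooth, strictly consistent loss $\ell$ such that, for a constant $\kappa_0>0$,*
$$\operatorname{reg}_\ell(\phi,\gamma)=\kappa_0\int_0^\infty\langle\zeta',D^2U(\zeta)\zeta'\rangle\,d\tau.\tag{4}$$
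*Here $\zeta(\tau)$ solves $\zeta'=-\mathbb E_\phi[\nu_\zeta]$ with $\zeta(0)=\gamma$. It stays in $\mathcal V$ and converges to $\Gamma(\phi)$.*

**Proof.** Put $h_y=0$ for $y\le3$, and
$$\tilde\ell(y,\gamma):=-U(\gamma)-\langle\nabla U(\gamma),x_y-\gamma\rangle+\eta h_y(\gamma).$$
Then $\nabla_\gamma\tilde\ell(y,\gamma)=D^2U(\gamma)\nu(y,\gamma)$. Choose $\kappa_0>0$ and $\kappa_1$ such that $\ell:=\kappa_0\tilde\ell+\kappa_1$ takes values in $[0,1]$.

Let $c=\Gamma(\phi)$. The velocity $\zeta'$ points from $\zeta$ to a point of the convex set $\mathcal V$, so $\zeta$ stays in $\mathcal V$. The contraction property gives $\frac d{d\tau}|\zeta-c|^2\le-|\zeta-c|^2$, so $\zeta\to c$. By the chain rule, $\mathbb E_\phi[\ell_\gamma-\ell_c]$ equals the right side of (4), which is non-negative.

If it vanishes, then $D^2U(\zeta)\zeta'=0$ throughout. This gives $\nabla U(\gamma)=\nabla U(c)$, and strict convexity implies $\gamma=c$. ∎

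The second direction constrains every loss, however irregular.

**Lemma 9 (From Losses to Potentials).** *Let $\ell$ be consistent for a perturbed mean, and let $U(z):=-\min_c\mathbb E_{p_z}[\ell_c]$.*

*(a) The function $U$ is convex and $\frac13$-Lipschitz on $\mathcal V$.*

*(b) If $\gamma\pm z\in\mathcal V$, then $\operatorname{reg}_\ell(p_{\gamma+z},\gamma)\le U(\gamma+z)+U(\gamma-z)-2U(\gamma)$.*

*(c) For every $y\ge4$, the matrix $D^2U\,DX_y$ is symmetric on the interior of $\mathcal V$, where $D^2U$ is the distributional Hessian.*

**Proof.** (a) The function $A_c(z):=\mathbb E_{p_z}[\ell_c]$ is affine and takes values in $[0,1]$ on a set of width at least $3$. Hence, $|\nabla A_c|\le\frac13$. Moreover, $U=\sup_c(-A_c)$.

(b) We have $\operatorname{reg}_\ell(p_{\gamma\pm z},\gamma)=A_\gamma(\gamma\pm z)+U(\gamma\pm z)$ and $A_\gamma(\gamma)=-U(\gamma)$. The two regrets are non-negative and add up to the stated bound.

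(c) Write $X=X_y$, and let $O$ be open with closure in the interior of $\mathcal V$. For small $\lambda>0$, the map
$$Z(\gamma):=\frac{\gamma+\lambda\eta X(\gamma)}{1-\lambda}$$
is a diffeomorphism from $O$ onto an open subset of $\mathcal V$. By Definition 4, the distribution $(1-\lambda)p_{Z(\gamma)}+\lambda\delta(y)$ has property value $\gamma$. Consider the convex, Lipschitz function
$$U_\lambda(z):=\sup_c\Big(-A_c(z)-\frac\lambda{1-\lambda}\ell(y,c)\Big).$$
By consistency, $c=\gamma$ attains this supremum at $z=Z(\gamma)$. Therefore, $-\nabla A_\gamma$ is a subgradient both of $U_\lambda$ at $Z(\gamma)$ and of $U$ at $\gamma$.

Convex functions are differentiable almost everywhere, so $\nabla U_\lambda(Z(\gamma))=\nabla U(\gamma)$ for almost every $\gamma\in O$. By the chain rule,
$$\nabla\big((1-\lambda)\,U_\lambda\circ Z-U\big)=\lambda\eta\,(DX)^\top\nabla U\quad\text{almost everywhere on }O.$$
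Thus, $(DX)^\top\nabla U$ is the gradient of a Lipschitz function. Writing $X^i$ for the components of $X$, its distributional derivatives
$$\partial_j\sum_i\partial_kX^i\,\partial_iU=\sum_i\partial_j\partial_kX^i\,\partial_iU+(D^2U\,DX)_{jk}$$
are symmetric in $j$ and $k$. So is the first term on the right, which proves the claim. ∎

### 4.5 Proof of Theorem 5 and Corollary 6: Exponential Scale

We use polar coordinates $(r,\theta)$, and express vectors and matrices in the orthonormal polar frame where indicated. The Jacobians are
$$DX_4=r^2I+2\gamma\gamma^\top,\qquad DX_5=2e_1\gamma^\top+2r^2\gamma e_1^\top+4s\gamma\gamma^\top+2sr^2I.$$
For $r\le2$, both fields and both Jacobians have norm at most $68$. So Definition 4 applies.

**A strictly consistent loss.** Let $E(r):=\exp(-1/(2r^2))$ and $U_0(\gamma):=\int_0^{|\gamma|}E$. This function is smooth and strictly convex. In the polar frame,
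$$D^2U_0=E(r)\operatorname{diag}(r^{-3},r^{-1}),\qquad X_4=(r^3,0),\qquad X_5=\big(r^2(1+2r^2)\cos\theta,\,-r^2\sin\theta\big).$$
Since $E'=E/r^3$, we obtain $D^2U_0X_4=\nabla U_0$ and $D^2U_0X_5=\nabla(r^2E(r)\cos\theta)$. The function $r^2E(r)\cos\theta$ is smooth at the origin because $E$ vanishes there to infinite order. Lemma 8 provides the loss.

**Lower bound.** Let $\ell$ be any consistent loss, and let $U$ be as in Lemma 9. We work on the half-disc $0<r<1$, $0<\theta<\pi$. In the polar frame, $D^2U$ has the entries
$$H_{11}=\partial_r^2U,\qquad H_{12}=\partial_r\partial_\theta(U/r),\qquad H_{22}=\partial_rU/r+\partial_\theta^2U/r^2 .$$
As $DX_4=\operatorname{diag}(3r^2,r^2)$ in this frame, Lemma 9(c) gives $H_{12}=0$. Hence, $U=f(r)+r\,g(\theta)$ for continuous $f$ and $g$.

The off-diagonal entries of $DX_5$ in this frame are $(DX_5)_{12}=-2r^3\sin\theta$ and $(DX_5)_{21}=-2r\sin\theta$. As $\sin\theta\ne0$, Lemma 9(c) gives $r^2H_{11}=H_{22}$, that is,
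$$r^3f''-f'=g+g''.$$
The two sides depend on different variables, so they are constant. Moving this constant from $g$ into $f/r$ makes both sides zero. Then $r\,g(\theta)$ is linear in $\gamma$, and $f'=\kappa E$ for a constant $\kappa$. By continuity of $U$,
$$U(re_1)+U(-re_1)-2U(0)=2\kappa\int_0^rE\qquad(0\le r\le1).$$
The left side is $\frac23$-Lipschitz in $r$. Thus, $2|\kappa|E(1)\le\frac23$, and $2|\kappa|\le1.1$. Lemma 9(b) now yields
$$\operatorname{reg}_\ell(p_{re_1},0)\le1.1\,r\exp\Big(-\frac1{2r^2}\Big),\qquad\text{whereas}\qquad\operatorname{cal}(p_{re_1},0)\ge\frac r2.\tag{5}$$
The second inequality uses the calibration gamble $(1,-\frac12,-\frac12,0,0)$. Inserting $r=4\epsilon$ into (1) gives $\beta_\ell(0,\epsilon)\ge\exp(1/(32\epsilon^2))/4.4$.

**Upper bound.** Take the loss constructed from $U_0$. Its constant $\kappa_0$ can be chosen independently of $\eta$. Let $c=\Gamma(\phi)$ and $\rho=|\gamma-c|>0$. Along the curve in (4), $|\zeta-c|$ takes every value in the set
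$$[\rho/2,\rho]\setminus\big[|c|-\rho/8,\ |c|+\rho/8\big],$$
which has measure at least $\rho/4$. The corresponding part of the curve therefore has length at least $\rho/4$.

On this part, $|\zeta'|\ge\rho/4$ by (2). Also $\rho/8\le|\zeta|\le2$, so the eigenvalues of $D^2U_0(\zeta)$ are at least $E(\rho/8)/8$. Hence,
$$\operatorname{reg}_\ell(\phi,\gamma)\ge\frac{\kappa_0\rho^2}{128}\exp(-32/\rho^2).$$
By (3), inequality (1) is trivial if $\rho\le\epsilon$. Otherwise it holds with $\beta=128\exp(32/\epsilon^2)/(\kappa_0\epsilon)$. Proposition 3 completes the proof of the theorem.

**The corollary.** Let $n=3m$ and $j=\lfloor m/\sqrt{8\ln n}\rfloor$. Let the outcomes $1,2,3$ occur $m+2j$, $m-j$ and $m-j$ times. Their empirical distribution is $p_{re_1}$ with $r=2j/m\le1/\sqrt{2\ln n}<0.7$. Both claims follow from (5), or are trivial if $j=0$. ∎

### 4.6 Proof of Theorem 7: No Rate

**Construction.** Choose a closed, nowhere dense set $Q\subseteq[-2,2]$ which contains $0$ and has measure at least $4-\xi/4$. Let $N:=\{(s,u)\in\mathcal V\colon s\notin Q\}$. Its area is at most $\xi$.

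Choose a smooth $w\colon\mathbb R\to[0,1]$ with zero set $Q$ and
$$w(s)\le\big(12\,\Lambda(\operatorname{dist}(s,Q)/6)\big)^{-2}\qquad(s\notin Q).\tag{6}$$
To obtain $w$, take countably many non-negative bump functions with compact support in $\mathbb R\setminus Q$ whose positivity sets cover $\mathbb R\setminus Q$. Add them with sufficiently small positive coefficients.

Put
$$W(s):=\int_0^sw,\qquad X_4(s,u):=(u,W(s)),\qquad\text{so that}\qquad DX_4=\begin{pmatrix}0&1\\w&0\end{pmatrix}.$$
On $\mathcal V$ we have $|X_4|\le2$ and $\|DX_4\|\le1$, so Definition 4 applies.

Since $Q$ is nowhere dense, $W$ is strictly increasing. Hence, $U_0(s,u):=\int_0^sW+u^2/2$ is strictly convex. It satisfies $D^2U_0X_4=\nabla(uW(s))$, so Lemma 8 provides a smooth, strictly consistent loss.

**Lower bound.** Let $\ell$ be any consistent loss. By Lemma 9(c), its potential solves a degenerate wave equation,
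$$\partial_s^2U=w(s)\,\partial_u^2U.\tag{7}$$
By convexity, $\partial_s^2U$ and $\partial_u^2U$ are non-negative measures.

Fix $\gamma=(s_0,u_0)$ and $\epsilon$ as in the theorem, and let $r=6\epsilon$. The square with center $\gamma$ and side $2r$ lies in the interior of $\mathcal V$. Let $\omega$ be the maximum of $w$ on $[s_0-r,s_0+r]$. As $s_0\in Q$, condition (6) gives $0<\sqrt\omega\le1/(12\Lambda(\epsilon))$. Put $\sigma:=r\sqrt\omega\le r$ and
$$J(u):=U(s_0+r,u)+U(s_0-r,u)-2U(s_0,u).$$

We integrate (7) against $(r-|s-s_0|)^+(\sigma-|u-u_0|)^+$. Integrating a second derivative against a tent function gives a second difference. This is immediate for smooth functions and extends to $U$ by mollification. Therefore,
$$\int(\sigma-|u-u_0|)^+J(u)\,du\le\omega\int(r-|s-s_0|)^+\big(U(s,u_0+\sigma)+U(s,u_0-\sigma)-2U(s,u_0)\big)\,ds.$$
As $U$ is $\frac13$-Lipschitz, the right side is at most $\frac23\omega r^2\sigma=\frac23\sigma^3$. As $J$ is $\frac43$-Lipschitz, the left side is at least $\sigma^2J(u_0)-\frac49\sigma^3$. Hence, $J(u_0)\le2\sigma$, and Lemma 9(b) gives
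$$\operatorname{reg}_\ell(p_{\gamma+re_1},\gamma)\le12\epsilon\sqrt\omega\le\epsilon/\Lambda(\epsilon).$$

On the other hand, $-\frac13\langle e_1,\nu_\gamma\rangle$ belongs to $V^1_\gamma$ and has expectation $r/3=2\epsilon$ under $p_{\gamma+re_1}$. By (1), $\beta_\ell(\gamma,\epsilon)\ge\Lambda(\epsilon)$. The last statement of the theorem follows from the case $\gamma=0$ and Proposition 3. ∎

## 5 The Required Scale of Real-Valued Properties

In dimension one there is no integrability condition, and we can choose a good loss.

### 5.1 Scale $d/\epsilon$ is Sufficient and Necessary

**Theorem 10 (Optimal Scale in Dimension One).** *Let $d\ge2$.*

*(a) Every regular property of dimension one has a continuous, strictly consistent loss $\ell$ with*
$$\operatorname{cal}(\phi,\gamma)^2\le216\,d\,\operatorname{reg}_\ell(\phi,\gamma)\quad\text{for all }\phi,\gamma.$$
*Consequently, $\operatorname{Cal}^2\le216\,d\operatorname{Swap}_\ell$ and $\beta^*(\epsilon)\le54\,d/\epsilon$.*

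*(b) There is a regular property of dimension one with $\beta^*(\epsilon)\ge d/(700\epsilon)$ for all $0<\epsilon\le\frac1{28}$.*

Part (a) cannot be reduced to the Lipschitz case by reparametrization. For instance, take $\nu_\gamma=(\gamma-1,f(\gamma),g(\gamma))$ on $[0,1]$, where $f$ and $g$ increase continuously and strictly from $0$. If they repeatedly overtake each other by a factor $2$ at values above $1$, the curve $\nu_\gamma/\|\nu_\gamma\|_\infty$ becomes arbitrarily long, although $d=3$.

### 5.2 Proof of Theorem 10(a): Constructing the Loss

Integrating an identification function against a measure is the standard way to obtain a loss (Lambert et al., 2008; Steinwart et al., 2014). Our task is to find a suitable measure of mass $O(d)$.

Normalize $\|\nu_s\|_\infty=1$, so that $\operatorname{cal}(\phi,s)=|\mathbb E_\phi[\nu_s]|$. By Lemma 14 in the appendix, $\mathcal V=[a,b]$, and we may assume that $\mathbb E_\phi[\nu_s]$ has the sign of $s-\Gamma(\phi)$ for $s\in(a,b)$. That lemma also provides a continuous $R\colon(a,b)\to[1,\infty)$ with three features:

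1. Every coordinate of $z_s:=R(s)\nu_s$ is non-decreasing in $s$.
2. The total variation of $1/R$ is at most $2$.
3. If $\Gamma(\phi)=s$, then $\mathbb E_\phi[z_s^+]=\mathbb E_\phi[z_s^-]\le1$.

**The measure.** For $y\in\mathcal Y$ and integers $j\ge0$, define
$$e^\pm_{y,j}(s):=\frac{(\pm z_s(y)-2^j)^+}{R(s)},\qquad M^+_{y,j}(s):=\sup_{u\le s}e^+_{y,j}(u),\qquad M^-_{y,j}(s):=\sup_{u\ge s}e^-_{y,j}(u).$$
These functions are continuous with values in $[0,1]$, and the $M^\pm_{y,j}$ are monotone. On $(a,b)$, consider the Stieltjes measure
$$\mu:=|\mathrm d(1/R)|+\sum_y\frac{\mathrm dz(y)}{\max(1,z(y)^2)}+\sum_{y,j}2^{-j}\big(|\mathrm dM^+_{y,j}|+|\mathrm dM^-_{y,j}|\big).$$
It has no atoms, and its mass is at most $2+4d+4d\le9d$. We claim that, with oriented integrals,
$$\mathbb E_\phi[\nu_\gamma]^2\le24\int_{\Gamma(\phi)}^\gamma\mathbb E_\phi[\nu_s]\,\mathrm d\mu(s).\tag{8}$$

Both sides are continuous in $(\phi,\gamma)$, and the level sets of $a$ and $b$ are nowhere dense. So we may assume that $c:=\Gamma(\phi)$ and $\gamma$ lie in $(a,b)$. The construction is symmetric under reversing the interval and negating $\nu$, so we may also assume $c<\gamma$.

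Put $F(s):=\mathbb E_\phi[z_s]$ and $f(s):=F(s)/R(s)=\mathbb E_\phi[\nu_s]$. The function $F$ is non-decreasing with $F(c)=0$.

**Case 1: $F(\gamma)\le6$.** For $s\in[c,\gamma]$, features 1 and 3 give $\mathbb E_\phi[z_s^-]\le1$, hence $\mathbb E_\phi[z_s^+]\le7$. It follows that $\phi(y)\le7/\max(1,|z_s(y)|)$. Moreover, $R(s)\ge\max(1,|z_s(y)|)$. Thus, on $[c,\gamma]$,
$$\mathrm df=\sum_y\frac{\phi(y)}R\,\mathrm dz(y)+F\,\mathrm d(1/R)\le7\,\mathrm d\mu.$$
As $f\ge0$ there, $f(\gamma)^2=2\int_c^\gamma f\,\mathrm df\le14\int_c^\gamma f\,\mathrm d\mu$.

**Case 2: $F(\gamma)>6$.** Let $j(y)$ be the least $j\ge0$ with $2^j\ge z_c(y)$. Then $2^{j(y)}\le1+2z_c(y)^+$, so feature 3 gives
$$\sum_y\phi(y)2^{j(y)}\le3.\tag{9}$$
Abbreviate $e_y:=e^+_{y,j(y)}$ and $M_y:=M^+_{y,j(y)}$. For $s\ge c$, all terms of $F(s)=\sum_y\phi(y)(z_s(y)-z_c(y))$ are non-negative. Hence,
$$f(s)\ge\sum_y\phi(y)e_y(s).$$
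In the other direction, (9) gives $f(\gamma)\le\sum_y\phi(y)e_y(\gamma)+3/R(\gamma)$. Since $3/R(\gamma)<f(\gamma)/2$, we obtain $f(\gamma)\le2\sum_y\phi(y)e_y(\gamma)$.

The running maximum $M_y$ vanishes at $c$ and only increases where it equals $e_y$. Therefore, $\int_c^\gamma e_y\,\mathrm dM_y=M_y(\gamma)^2/2\ge e_y(\gamma)^2/2$. By the Cauchy–Schwarz inequality and (9),
$$\int_c^\gamma f\,\mathrm d\mu\ge\frac12\sum_y\phi(y)2^{-j(y)}e_y(\gamma)^2\ge\frac16\Big(\sum_y\phi(y)e_y(\gamma)\Big)^2\ge\frac{f(\gamma)^2}{24}.$$
This proves (8).

**The loss.** Define
$$\ell(y,\gamma):=\frac1{9d}\int_{\Gamma(\delta(y))}^\gamma\nu(y,s)\,\mathrm d\mu(s).$$
This function is continuous. It takes values in $[0,1]$ by the sign convention and the bound on the mass. By (8),
$$\mathbb E_\phi[\ell_\gamma-\ell_{\Gamma(\phi)}]\ge\operatorname{cal}(\phi,\gamma)^2/(216\,d),$$
which also shows strict consistency. The two consequences follow from Jensen's inequality, and from $x\le\epsilon+x^2/(4\epsilon)$ together with Proposition 3. ∎

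### 5.3 Proof of Theorem 10(b): A Smoothed Median

Let $\mathcal V=[1,d]$ and
$$\nu(y,\gamma)=\frac{\gamma-y}{1+|\gamma-y|}.$$
This function is strictly increasing in $\gamma$, is bounded by $1$ in absolute value, and defines a regular property. Put $h=14\epsilon\le\frac12$, $m=\lfloor(d-\frac32)/h\rfloor\ge d/(8h)$ and $c_i=1+ih$ for $0\le i\le m$.

For $i<m$, let $\phi_i$ be supported on $\{\lfloor c_i\rfloor,\lfloor c_i\rfloor+1\}$ with $\Gamma(\phi_i)=c_i$. Since $\partial_\gamma\nu\ge\frac17$ whenever $|\gamma-y|\le\frac32$, we have
$$\operatorname{cal}(\phi_i,c_{i+1})\ge f_i:=\mathbb E_{\phi_i}[\nu_{c_{i+1}}]\ge2\epsilon.$$
Let $\lambda_i:=f_i/|\nu(d,c_{i+1})|$. Then $\lambda_i\le3f_i$ because $c_{i+1}\le d-\frac12$. The normalization of $\phi_i+\lambda_i\delta(d)$ has property value $c_{i+1}$. Hence, every consistent loss satisfies
$$\operatorname{reg}_\ell(\phi_i,c_{i+1})\le\lambda_i\big(\ell(d,c_i)-\ell(d,c_{i+1})\big).$$
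The $m$ differences on the right add up to at most $1$. So for some $i$ the regret is at most $3f_i/m$. As $f_i-\epsilon\ge f_i/2$, inequality (1) forces $\beta\ge m/6\ge d/(672\epsilon)$. ∎

## 6 Only Regret Gamblers Are Never Hurt by Knowledge

One might hope that a third type of gambler avoids our lower bounds. We show that any such gambler must sometimes lose capital by learning more.

Let $\Gamma$ be a regular property. Following Derr and Williamson, we consider a fair, restricted and rational gambler. For each forecast $\gamma$, it has a set $\mathcal R_\gamma$ of available gambles, with $0\in\mathcal R_\gamma$ and $\|g\|_\infty\le1$ for all $g\in\mathcal R_\gamma$. Given a belief $b\in\Delta(\mathcal Y)$, it plays a gamble $g_{\gamma,b}$ which maximizes $\mathbb E_b$ over $\mathcal R_\gamma$.

Its knowledge is described by a partition $\Pi$ of $T$. The belief $b_t$ is the empirical distribution of the outcomes in the cell of $t$. The capital is
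$$K(\Pi):=\frac1n\sum_{t\in T}g_{v_t,b_t}(y_t).$$

**Definition 11 (Monotone Gambler).** The gambler is *monotone* if, for all $n$ and all forecasts and outcomes, refining $\Pi$ never decreases $K(\Pi)$.

The hierarchy on beliefs of Derr and Williamson gives this inequality for every gambler, provided that the forecast is constant on the cells of the finer partition. The next result identifies when this condition can be removed.

**Theorem 12 (Characterization of Regret).** *A gambler is monotone if and only if there is a consistent loss $\ell$ such that, for all forecasts, outcomes and partitions,*
$$K(\Pi)=\frac1n\sum_{A\in\Pi}\max_{c\in\mathcal V}\sum_{t\in A}\big(\ell(y_t,v_t)-\ell(y_t,c)\big).\tag{10}$$

**Proof.** Splitting a cell cannot decrease the right side of (10). For the converse, let the gambler be monotone, and put $S_\gamma(b):=\max_{g\in\mathcal R_\gamma}\mathbb E_b[g]$. This function is convex, is $1$-Lipschitz for the $l_1$-norm, takes values in $[0,1]$, and vanishes if $\Gamma(b)=\gamma$. Define $\ell(y,\gamma):=S_\gamma(\delta(y))$.

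Fix $y,\gamma,\gamma'$, and let $D(b):=g_{\gamma',b}(y)-g_{\gamma,b}(y)$. We first show that $D(b)=D(\delta(y))$ for every rational $b$ with $b(y)>0$.

Take two cells of equal size with rational empirical distributions $b$ and $b'$, and let $\bar b$ be their midpoint. Let the forecast be $\gamma'$ at the instances of the first cell with outcome $y$, and $\gamma$ elsewhere. Comparing the merged cell with the two separate cells gives
$$2S_\gamma(\bar b)+b(y)D(\bar b)\le S_\gamma(b)+b(y)D(b)+S_\gamma(b').$$
Exchanging $\gamma$ and $\gamma'$ reverses the sign of $D$. With $S:=S_\gamma+S_{\gamma'}$, the two inequalities and convexity give
$$b(y)\,|D(\bar b)-D(b)|\le S(b)+S(b')-2S(\bar b).\tag{11}$$

Now let $b_i:=b+\frac im(\delta(y)-b)$ for $0\le i\le m$, so that $b_i(y)\ge b(y)$. Apply (11) to the pairs $(b_{i-1},b_{i+1})$ for $1\le i<m$, and to $(b_m,b_{m-2})$. The second differences of $S$ along the $b_i$ are non-negative and telescope to at most $8/m$. Hence,
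$$b(y)\,|D(b)-D(\delta(y))|\le16/m.$$
Letting $m\to\infty$, we obtain, for rational $b$ with $b(y)>0$,
$$g_{\gamma',b}(y)-g_{\gamma,b}(y)=\ell(y,\gamma')-\ell(y,\gamma).\tag{12}$$

Taking expectations gives $S_{\gamma'}(b)-S_\gamma(b)=\mathbb E_b[\ell_{\gamma'}-\ell_\gamma]$ for rational $b$, and by continuity for all $b$. The choice $\gamma=\Gamma(b)$ shows that $\ell$ is consistent.

Finally, let $A$ be a cell with empirical distribution $b$, and let $c=\Gamma(b)$. Sum (12) over $t\in A$ with $\gamma'=v_t$, $\gamma=c$ and $y=y_t$. Since $\sum_{t\in A}g_{c,b}(y_t)=|A|\,S_c(b)=0$, this yields (10). ∎

**Corollary 13 (Lower Bound for All Monotone Gamblers).** *On the forecasts and outcomes of Corollary 6, every monotone gambler who knows the empirical distribution on the prediction-group has capital at most $1/n$. With the same knowledge, the gambler restricted to $V^1_\gamma$ has capital at least $1/\sqrt{8\ln n}-3/n$.*

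**Proof.** By Theorem 12, the first capital is $\operatorname{Swap}_\ell$ for a consistent loss. The second is $\operatorname{Cal}$. ∎

## 7 Related Work

Two strands of literature are close to our results. One converts regret into calibration. The other describes the consistent losses of a property.

### 7.1 From Regret to Calibration

**Probabilities and means.** The link through the squared loss goes back to DeGroot and Fienberg (1983). For binary outcomes, the largest swap regret of a bounded loss lies between the square of the expected calibration error and twice that error, and both bounds are tight in order (Kleinberg et al., 2023; Hu and Wu, 2024). Rivkin et al. (2026) use the squared loss in the same way for multi-dimensional forecasts. Foster and Hart (2026) show that calibration of distributional forecasts is equivalent to having no regret for all bounded utilities. Corollary 6 shows that no polynomial relation between the scores holds for planar properties in general, even if all consistent losses are used together.

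Bao and Takatsu (2025) relate the regret of a proper loss to its modulus of convexity. In their setting, a loss with a slow rate can be replaced by the Brier score. In Theorems 5 and 7, no such replacement exists.

**General properties.** The closest upper bounds concern real-valued properties. Noarov and Roth (2023) work with Lipschitz identification functions. Derr et al. (2025, Proposition 11) obtain a square-root relation between calibration and swap regret under local non-constancy and Lipschitz conditions. Theorem 10 bounds the calibration score in terms of the number of outcomes instead, with the optimal dependence.

The closest negative result is due to Hu et al. (2025), who show that swap regret does not control quantile calibration. The identification function of a quantile is discontinuous. Our identification functions are smooth and uniformly non-degenerate, so the qualitative duality holds and the question of its rate arises.

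### 7.2 The Supply of Consistent Losses

**Integrability.** It is known that the symmetry of second derivatives restricts the losses of vector-valued properties (Osband, 1985; Frongillo and Kash, 2015; Fissler and Ziegel, 2016). Dimitriadis et al. (2020) show that this restriction can cost statistical efficiency. Lemma 9(c) is a form of the same condition which needs no smoothness of the loss. To our knowledge, its use to force infinite flatness on all losses of an elicitable property is new.

**Value of information.** That information does not hurt a maximizer of expected utility is classical (Blackwell, 1953), and this is the easy direction of Theorem 12. Frankel and Kamenica (2019) characterize the measures of information which arise from decision problems. Theorem 12 starts from arbitrary sets of available gambles, one for each forecast, and derives a single loss behind all of them.

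## 8 Conclusion

For regular real-valued properties, the duality of calibration and regret has a quantitative form, with worst-case scale $\Theta(d/\epsilon)$. For planar properties, **the qualitative statement of Derr and Williamson cannot be supplemented by any general rate**. This remains so on four outcomes, arbitrarily close to the mean, and under the best choice of loss. A small regret thus certifies accurate calibration only when more is known about the property than its elicitability and identifiability.

### 8.1 Future Work

Several questions remain open. Is the required scale at most $\exp(\operatorname{poly}(1/\epsilon))$ for every regular property with a polynomial identification function and a continuous, strictly consistent loss? Which conditions on a vector-valued identification function characterize scale $O(1/\epsilon)$? Finally, how much sensitivity does a gambler gain if knowledge may decrease its capital by a small amount?

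## Appendix A. Monotone Identification Functions

The orientation in the following lemma is standard (Steinwart et al., 2014). The idea of rescaling an identification function to make it monotone appears in Finocchiaro and Frongillo (2018). We prove the version needed in Section 5.2.

**Lemma 14 (Monotone Rescaling).** *Let $\Gamma$ be regular of dimension one, with $\|\nu_s\|_\infty=1$. Then $\mathcal V=[a,b]$ with $a<b$. After possibly replacing $\nu$ by $-\nu$, the expectation $\mathbb E_\phi[\nu_s]$ has the sign of $s-\Gamma(\phi)$ for all $\phi$ and all $s\in(a,b)$. Moreover, there is a continuous $R\colon(a,b)\to[1,\infty)$ with features 1 to 3 of Section 5.2.*

**Proof.** *Orientation.* The property is continuous, and it is not constant because $\nu_s\neq0$. So its range is an interval $[a,b]$ with $a<b$.

If $\Gamma(\phi)<s<\Gamma(\psi)$, then $\Gamma$ takes the value $s$ inside the segment from $\phi$ to $\psi$. Hence, $\mathbb E_\phi[\nu_s]$ and $\mathbb E_\psi[\nu_s]$ have opposite signs. For a fixed $\phi\in\Gamma^{-1}(a)$, the sign of $\mathbb E_\phi[\nu_s]$ is constant on $(a,b)$, and we make it positive. This determines all other signs as claimed. In particular, $\nu_s$ has a positive and a negative coordinate for every $s\in(a,b)$.

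*Feature 1.* For $s<u$, the inequality $\mathbb E_\phi[\nu_u]\le0$ implies $\mathbb E_\phi[\nu_s]\le0$. By Farkas' lemma, $\nu_s\le\lambda\nu_u$ for some $\lambda\ge0$. A positive coordinate of $\nu_s$ shows that $\lambda>0$.

Fix $s_0\in(a,b)$. By multiplying such factors, we find on every finite set containing $s_0$ a positive function $R$ with $R(s_0)=1$ for which $R(s)\nu_s$ is non-decreasing. The comparison of $R(s)\nu_s$ with $\nu_{s_0}$, in a positive and in a negative coordinate, confines $R(s)$ to a compact subinterval of $(0,\infty)$ which only depends on $s$. By Tychonoff's theorem, such a function $R$ exists on all of $(a,b)$.

The function $R$ is continuous. Indeed, writing $R=z(y)/\nu(y,\cdot)$ in a coordinate which is positive near $s$ gives $R(s-)\le R(s)\le R(s+)$. A negative coordinate gives the reverse inequalities.

*Features 2 and 3.* The function $R_+(s):=\max_yz_s(y)$ is positive and non-decreasing. The function $R_-(s):=\max_y(-z_s(y))$ is positive and non-increasing. We have $R=\max(R_+,R_-)$, and hence $\min(R_+(s),R_-(s))\le R(u)$ for all $s,u$. Thus, $\inf R>0$, and we rescale so that $\inf R=1$. Then $\min(R_+,R_-)\le1$ everywhere.

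The function $R$ is first non-increasing and then non-decreasing, which gives feature 2. If $\Gamma(\phi)=s$, then $\mathbb E_\phi[z_s^+]=\mathbb E_\phi[z_s^-]\le\min(R_+(s),R_-(s))\le1$, which is feature 3. ∎

## References

H. Bao and A. Takatsu. Proper losses regret at least 1/2-order. *Journal of Machine Learning Research*, 26, 2025.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2), 1953.

P. Casgrain, M. Larsson, and J. Ziegel. Anytime-valid sequential testing for elicitable functionals via supermartingales. arXiv:2204.05680, 2022.

M. H. DeGroot and S. E. Fienberg. The comparison and evaluation of forecasters. *The Statistician*, 32, 1983.

R. Derr and R. C. Williamson. Evaluation metrics as averaged outcomes of fair gambles. arXiv:2401.14483, 2024.

R. Derr, J. Finocchiaro, and R. C. Williamson. Three types of calibration with properties and their semantic and formal relationships. arXiv:2504.18395, 2025.

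T. Dimitriadis, T. Fissler, and J. Ziegel. The efficiency gap. arXiv:2010.14146, 2020.

J. Finocchiaro and R. Frongillo. Convex elicitation of continuous properties. *NeurIPS*, 2018.

T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44(4), 2016.

D. P. Foster and S. Hart. Proper calibeating. arXiv:2605.26703, 2026.

A. Frankel and E. Kamenica. Quantifying information and uncertainty. *American Economic Review*, 109(10), 2019.

R. Frongillo and I. A. Kash. Vector-valued property elicitation. *COLT*, 2015.

L. Hu and Y. Wu. Calibration error for decision making. arXiv:2404.13503, 2024.

L. Hu, H. Luo, S. Senapati, and V. Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907, 2025.

R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: Forecasting for an unknown agent. *COLT*, 2023.

N. Lambert, D. M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*, 2008.

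G. Noarov and A. Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.

K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley, 1985.

J. Rivkin, R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj, and E. Tardos. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533, 2026.

L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66, 1971.

I. Steinwart, C. Pasin, R. C. Williamson, and S. Zhang. Elicitation and identification of properties. *COLT*, 2014.
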